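# The Query Complexity of Softmax-Weighted Bilevel Training: A Sampling Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Pu, Fu, Chang and Hong train wireless resource allocation models by minimizing a softmax-weighted average of $n$ losses. Their main theorem finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ sample evaluations. It requires an unverified condition on the iterates, and its constant is a high power of $\kappa=e^{2B}$, where $B$ bounds the scores inside the softmax.

We remove that condition and determine the complexity of the problem. Suppose the bounds on the losses and on the derivatives are fixed. For methods that choose their sample indices in advance, the optimal number of evaluations is $\Theta(\epsilon^{-2}\min\{n,\sqrt{n\kappa},\kappa/\epsilon\})$. Adaptive sampling can remove the exponential factor. For $n\le\kappa\epsilon^{-2}$ its optimal cost is $\Theta\big(n+\sqrt n\,\epsilon^{-2}+n\epsilon^{-1}/\log(e+n\epsilon^2)\big)$. For larger $n$ its cost is $\kappa\epsilon^{-3}$ up to a factor $O(\log\kappa)$. The lower bounds hold for randomized algorithms with arbitrary query points, and they use a periodic instance in which every loss is constant.

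## 1 Introduction

A learner with limited memory can protect its past performance by giving more weight to the samples it currently handles worst. Sun et al. [1] express this idea as a bilevel problem for continual learning in wireless systems, and they relax the lower level by a softmax. At each time instance, the $n$ samples in the memory and the new batch define the objective

$$F(x)=\sum_{i=1}^n\lambda_i(x)\,\ell_i(x),\qquad \lambda_i(x)=\frac{e^{u_i(x)}}{\sum_{j}e^{u_j(x)}}.\tag{1}$$

Here $\ell_i$ is a training loss, and the score $u_i$ measures poor system performance. Both are assumed to have bounded values, gradients and Hessians. Theorem 2 of [1] shows that a method with uniform mini-batches reaches $\mathbb E\|\nabla F\|^2\le\epsilon^2$ in $O(\epsilon^{-4})$ iterations.

**Exponential weights.** If $|u_i|\le B$, two weights can differ by a factor $\kappa=e^{2B}$. This raises three issues.

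**1)** The theorem of [1] assumes that a running estimate of the denominator stays away from zero. This cannot be checked beforehand.

**2)** Even if that estimate stays above $e^{-B}$, the stepsize constant $L_0$ of [1] has order $\kappa^5$, and the rate contains $L_0^2$.

**3)** Variance reduction improves the power of $\epsilon$, but its general guarantees also carry powers of $\kappa$. They do not show which of these powers are necessary.

**Contributions.** Call an algorithm *oblivious* if its sequence of sample indices does not depend on what it observes. Uniform mini-batches, reshuffling and full passes are all oblivious. When the constants other than $B$ are fixed, we prove the following, with no condition on the iterates.

- The oblivious complexity is $\Theta(\epsilon^{-2}\min\{n,\sqrt{n\kappa},\kappa/\epsilon\})$ for all $n\ge2$ and $B\ge1$. So the best $n$-free replacement for the theorem of [1] is $\Theta(e^{2B}\epsilon^{-3})$. Once $B\ge\frac12\log n$, no oblivious method has a better worst-case order than full gradient descent.
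- For $n\le\kappa\epsilon^{-2}$, the complexity over all algorithms is
$$\Theta\Big(n+\frac{\sqrt n}{\epsilon^{2}}+\frac{n}{\epsilon\log(e+n\epsilon^2)}\Big),$$
which is independent of $B$. For larger $n$, every algorithm needs $\Omega(e^{2B}\epsilon^{-3}/B)$ evaluations.

We also determine the effect of an inverse temperature $\beta$. At high accuracy, the complexity over all algorithms is linear in $\beta$, although the smoothness constant of $F$ can be quadratic in $\beta$.

## 2 Literature Review

### 2.1 Compositional optimization

The analysis in [1] adapts that of Chen, Sun and Yin [2]. Using recursive estimators [3, 4], Zhang and Xiao [5] obtain the orders $\epsilon^{-3}$ and $\sqrt n\,\epsilon^{-2}$ for a smooth function of an average. These are the benchmark rates for (1), so for constant $\kappa$ our upper bounds have known exponents.

Their constants depend on the first two derivatives of the outer function. For a ratio whose denominator lies in $[1/\kappa,1]$, these derivatives reach the orders $\kappa$ and $\kappa^2$. We use recursive estimators and the normalized steps of [4], but we measure errors relative to the current denominator. Taylor corrections of such estimators appear in [6].

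### 2.2 Softmax objectives

The log-sum-exp objective is studied in [7, 8], among other works. It differs from (1), whose gradient also contains the covariance of $\ell_i$ and $\nabla u_i$. For convex losses, Carmon, Jambulapati, Jin and Sidford [8] sample from the softmax weights at the center of a small ball. Our adaptive method borrows this idea.

### 2.3 Lower bounds

Our construction is a chain in the sense of Carmon, Duchi, Hinder and Sidford [9]. Confining the noise to the current link comes from Arjevani et al. [10].

The closest work is that of Peng, Tang and Jia [11]. They prove an $\Omega(n+\sqrt n\,\epsilon^{-2})$ bound for ordinary finite sums with individually smooth components. We use their device of spreading each hidden direction over weakly biased rows.

Their function class has no moving weights, and it does not require bounded component values or gradients. Two further ingredients are therefore needed. One is a periodic chain with no easily found stationary point anywhere in space. The other is a smooth mechanism that moves the softmax mass from one hidden set of samples to the next.

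## 3 The Softmax-Weighted Training Problem

**Assumption 1 (Boundedness).** Let $n\ge2$ and $B,\gamma\ge1$. The functions $\ell_i,u_i:\mathbb R^d\to\mathbb R$ are $C^2$, and everywhere

$$|\ell_i|,\ \|\nabla\ell_i\|,\ \|\nabla^2\ell_i\|\le1,\qquad |u_i|\le B,\quad\|\nabla u_i\|\le\gamma,\quad\|\nabla^2u_i\|\le1.$$

**Remark 1 (Normalization).** This is Assumption 1 of [1] in different units. Let $C_{\ell_0},\dots,C_{u_2}$ be the six constants used there, and put $H=\max\{C_{u_2},C_{\ell_2}/C_{\ell_0},C_{\ell_1}^2/C_{\ell_0}^2\}$. Multiply the variable by $\sqrt H$ and divide the losses by $C_{\ell_0}$. This gives $B=\max\{1,C_{u_0}\}$ and $\gamma=\max\{1,C_{u_1}/\sqrt H\}$.

Conversely, our hard instances have constant losses. Those with $\gamma=1$ can be rescaled to satisfy any fixed positive values of the five constants other than $C_{u_0}=B$.

A *query* $(i,x)$ returns $\ell_i(x)$, $u_i(x)$ and their gradients. Let $Q_{\rm ad}$ be the least budget with which a randomized algorithm returns a point $\hat x$ satisfying

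$$\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$$

for every instance of Assumption 1, in every dimension.

Define $Q_{\rm ob}$ in the same way for oblivious algorithms. These draw their whole index sequence before seeing any reply, and their query points remain arbitrary. Clearly $Q_{\rm ad}\le Q_{\rm ob}$.

From now on, $C$, $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ involve only universal constants.

## 4 The Proposed Approach and Its Optimality

### 4.1 Reformulation

Put $w_i=e^{u_i}$ and $Z=\sum_iw_i$, and define

$$V_i=\big(\gamma w_i,\ \gamma w_i\ell_i,\ \nabla w_i,\ \nabla(w_i\ell_i)\big),\qquad V=\sum_iV_i.$$

For $Y=(Y_1,Y_2,Y_3,Y_4)$ with $Y_1>0$, let $\Psi(Y)$ be the projection of

$$\gamma\big(Y_4/Y_1-Y_2Y_3/Y_1^2\big)$$

onto the ball of radius $3\gamma$ about the origin. If $Y_1\le0$, let $\Psi(Y)=0$.

**Lemma 1 (Smoothness and safe division).** We have $|F|\le1$, $\|\nabla F\|\le3\gamma$ and $\|\nabla^2F\|\le7\gamma^2$. Moreover, for every $Y$ and $x$,

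$$\|\Psi(Y)-\nabla F(x)\|\lesssim\|Y-V(x)\|/Z(x).$$

The last inequality holds for every $Y$, so no assumption on the estimated denominator is needed.

### 4.2 Optimization algorithm and convergence

The method runs in stages. A stage starting at $y$ draws indices $I$ independently from a distribution $p$ that satisfies

$$\lambda_i(y)\le\rho\,p_i\quad\text{for all }i,\tag{2}$$

where $\rho\ge1$ is fixed. It uses known models $\hat V_i$ of the functions $V_i$, and a vector $W$ that tracks the sum of the residuals $\Delta_i=V_i-\hat V_i$.

Let $0<\epsilon\le1$. There are two modes.

| | Sampled mode | Full-pass mode ($\rho\le n$) |
|---|---|---|
| Model $\hat V_i$ | $0$ | $V_i$ with $\ell_i,u_i$ replaced by their affine Taylor models at $y$ |
| Initial $W$ | mean of $V_I(y)/p_I$ over $\lceil\rho\gamma^2/\epsilon^2\rceil$ draws | $0$ |
| Round length $\sigma$ | $\epsilon/\gamma^2$ | $\min\{\epsilon,1/\gamma\}$ |
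| Steps per round $t$ | $1$ | $\lceil\gamma^2\rceil$ |
| Rounds per stage $M$ | $\lfloor\gamma/\epsilon\rfloor$ | $\lfloor\min\{\sqrt{n/\rho},1/(\gamma\sigma)\}\rfloor$ |

**Algorithm 1.** Start at any $x$, and run $\lceil1/(\epsilon\sigma M)\rceil$ stages of the following form.

1. Set $y=x$. Form $p$, the models and the initial $W$.
2. Perform $M$ rounds. In each round:
   - Set $x'=x$.
   - Repeat $t$ times: compute $g=\Psi\big(W+\sum_i\hat V_i(x)\big)$ and set $x\leftarrow x-(\sigma/t)\,g/\|g\|$. Stay in place if $g=0$.
   - Add to $W$ the mean of $(\Delta_I(x)-\Delta_I(x'))/p_I$ over $\lceil\rho M\rceil$ fresh draws.

Among the $K$ iterates at which $g$ was computed, keep the $\lceil K/2\rceil$ with the smallest $\|g\|$. Return one of them uniformly at random.

**Lemma 2 (Tracking error).** At every step, $\mathbb E\|g-\nabla F(x)\|^2\lesssim\epsilon^2$.

**Lemma 3 (Convergence).** The output satisfies $\mathbb E\|\nabla F(\hat x)\|^2\lesssim\epsilon^2$, and the path of the iterates has length at most $2/\epsilon$. Apart from any additional queries used to form $p$, the number of queries is

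$$O(\rho\gamma^3\epsilon^{-3})\ \text{ in sampled mode},\qquad O(\sqrt{n\rho}\,\epsilon^{-2}+n\gamma\epsilon^{-1})\ \text{ in full-pass mode}.$$

Lemmas 1–3 are proved in Appendix C. They do not use the bound $|u_i|\le B$.

**Remark 2 (Arithmetic).** Evaluating the Taylor models takes no queries, but it takes $O(nd)$ operations per step. To avoid this, use $\hat V_i\equiv V_i(y)$, $\sigma=\epsilon/\gamma^2$ and $t=1$ in full-pass mode. The same proof applies, and the query bound grows by at most a factor $\gamma^2$.

### 4.3 Hard instances

In our hard instances, $k$ hidden pairs of samples carry at least half of the softmax mass wherever useful information is available. These pairs are fixed in part (a) of the next lemma. In part (b) they change along the chain.

**Lemma 4 (Cost of hidden heavy samples).** There are universal constants $\epsilon_0\in(0,1]$ and $C_0\ge1$ with the following property. Let $\epsilon\le\epsilon_0$ and $n'=\lfloor n/2\rfloor$. Let $k$ be an integer with $4n'/\kappa\le k\le n'$, and put $b=\log(n'/k)$.

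(a) We have
$$Q_{\rm ob}\gtrsim\frac{n}{k\epsilon^2}\min\{\sqrt k,1/\epsilon\}.$$
If $k=n'$, the same bound holds for $Q_{\rm ad}$.

(b) If $k\ge C_0\epsilon^{-2}$, then
$$Q_{\rm ad}\gtrsim\frac{n}{k\epsilon^2}\Big(1+\frac1{\epsilon(1+\sqrt b+b/\gamma)}\Big).$$

These bounds hold even if every $\ell_i$ is the constant $1$ or $-1$.

The proof is in Appendix B.

### 4.4 Main results

In both theorems, Assumption 1 holds, $\kappa=e^{2B}$, and $0<\epsilon\le\epsilon_0$.

**Theorem 1 (Oblivious sampling).** Let $\mathsf U=\epsilon^{-2}\min\{n,\sqrt{n\kappa},\kappa/\epsilon\}$. Then

$$\mathsf U\ \lesssim\ Q_{\rm ob}\ \lesssim\ \min\Big\{\frac{\sqrt{n\min\{n,\kappa\}}}{\epsilon^2}+\frac{n\gamma}\epsilon,\ \frac{\gamma^3\kappa}{\epsilon^3}\Big\}\ \lesssim\ \gamma^3\,\mathsf U.$$

**Theorem 2 (Adaptive sampling).** Define

$$m=\min\{n,\kappa\epsilon^{-2}\},\quad D=\log(e+m\epsilon^2),\quad R=\sqrt D+\frac D\gamma,\quad \mathsf A=m+\frac{\sqrt m}{\epsilon^2}+\frac m{\epsilon R}.$$

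(a) For all parameter values, $Q_{\rm ad}\gtrsim\mathsf A$.

(b) If $n\le\kappa\epsilon^{-2}$, then $Q_{\rm ad}\lesssim\gamma\sqrt{\log(e\gamma)}\,\mathsf A$. If in addition $n\epsilon^2\le\gamma^{-2}$ or $n\epsilon^2\ge\gamma^4$, then $Q_{\rm ad}\asymp\mathsf A$.

(c) If $n>\kappa\epsilon^{-2}$, then $\kappa\epsilon^{-3}/B\lesssim Q_{\rm ad}\lesssim\gamma^3\kappa\epsilon^{-3}$.

Both theorems are proved in Appendix A. For fixed $\gamma$, the quantity $R$ is of order $D$, which gives the statements in the introduction.

**Corollary 1 (Temperature).** Suppose the values, gradients and Hessians of $\ell_i$ and $u_i$ are all bounded by $1$. Replace $u_i$ by $\beta u_i$ in (1), where $\beta\ge1$. For a target accuracy $\alpha\le\min\{\epsilon_0,n^{-1/2}\}$,

$$Q_{\rm ad}\asymp\frac{\beta\sqrt n}{\alpha^2},\qquad Q_{\rm ob}\asymp\min\{\sqrt n,e^\beta\}\,\frac{\beta\sqrt n}{\alpha^2}.$$

*Proof.* Remark 1 gives $H=B=\beta$, $\gamma=\sqrt\beta$ and $\epsilon=\alpha/\sqrt\beta$. For constant losses this change of units can be reversed, so the lower bounds also transfer. We have $n\epsilon^2\le\gamma^{-2}$, and hence $n\gamma/\epsilon\le\sqrt n/\epsilon^2$. Now apply Theorems 1 and 2. ∎

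For comparison, take $n=2$, $\ell_i=\pm1$ and $u_i=\pm\sin x$. Then $F=\tanh(\beta\sin x)$, whose smoothness constant has order $\beta^2$. The corollary also shows that no query bound stays finite as the softmax approaches the argmax of the original bilevel problem.

## 5 Conclusion and Future Works

The necessary dependence on the score range is governed by how samples are chosen. For fixed derivative bounds, we have determined the oblivious complexity for all $n$, and the adaptive complexity for $n\le\kappa\epsilon^{-2}$. These are worst-case results in unrestricted dimension, for a single time instance of the continual learning scheme.

The following questions remain open.

- Can the factor $B$ between the bounds in Theorem 2(c) be removed?
- What is the exact dependence on $\gamma$ in the ranges where our bounds differ by a function of $\gamma$?
- Does adaptive sampling give comparable savings on wireless data?

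## Appendix A. Proofs of Theorems 1 and 2

We apply Lemma 3 with accuracy $\epsilon/C$. This gives the required guarantee and changes the costs only by constant factors.

**Proof of Theorem 1.** Since $\lambda_i\le\min\{1,\kappa/n\}$, the uniform distribution satisfies (2) with $\rho=\min\{n,\kappa\}$. With this choice, both modes of Algorithm 1 are oblivious. Lemma 3 gives the middle inequality.

If $n\le\kappa\epsilon^{-2}$, then $\mathsf U=\sqrt{n\min\{n,\kappa\}}\,\epsilon^{-2}\ge n/\epsilon$. Otherwise $\mathsf U=\kappa\epsilon^{-3}$. This proves the last inequality.

For the first inequality, apply Lemma 4(a) with $k=\lceil4n'/\kappa\rceil$. This is at most $n'$ because $\kappa>4$. We have $n/\sqrt k\asymp\min\{n,\sqrt{n\kappa}\}$ and $n/k\asymp\min\{n,\kappa\}$, so the resulting bound has order $\mathsf U$. ∎

**Proof of Theorem 2.** (a) Suppose first that $m\epsilon^2\le3C_0$. Then

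$$\mathsf A\lesssim\sqrt m\,\epsilon^{-2}\lesssim\min\{\sqrt n,1/\epsilon\}\,\epsilon^{-2},$$

and Lemma 4(a) with $k=n'$ applies.

Otherwise let $k=\lceil\max\{4n'/\kappa,C_0\epsilon^{-2}\}\rceil$. Since $n'\ge m/3$, we have $k\le n'$. Also $n/k\asymp m\epsilon^2$, so $b\lesssim D$. Lemma 4(b) gives $Q_{\rm ad}\gtrsim m+m/(\epsilon R)$. This dominates $\sqrt m/\epsilon^2$, because $R\le2D\lesssim\sqrt{m\epsilon^2}$.

(b) Here $m=n$. A full pass at $y$ reveals $\lambda(y)$, so full-pass mode can use $p=\lambda(y)$ and $\rho=1$. Thus

$$Q_{\rm ad}\lesssim\sqrt n\,\epsilon^{-2}+n\gamma/\epsilon.$$

If $n\epsilon^2\le\gamma^{-2}$, this is $O(\mathsf A)$. If $n\epsilon^2\le\gamma^4$, it is $O(\gamma R\,\mathsf A)$, and in this range $R\lesssim\sqrt{\log(e\gamma)}$.

Now let $n\epsilon^2\ge\gamma^4$, and use sampled mode. Keep an anchor $\bar y$ at which all samples have been queried. Move the anchor to $y$ whenever a stage starts at distance more than

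$$R_0=\max\{\sqrt{D/8},\ D/(32\gamma)\}\asymp R$$

from it. Take

$$p_i\propto\exp\big(u_i(\bar y)+\langle\nabla u_i(\bar y),y-\bar y\rangle\big).$$

The exponent differs from $u_i(y)$ by at most $\min\{R_0^2/2,2\gamma R_0\}\le D/16$. So (2) holds with $\rho=e^{D/8}$. By the bound on the path length, there are $O(1+1/(\epsilon R))$ anchors. Hence

$$Q_{\rm ad}\lesssim n+\frac n{\epsilon R}+e^{D/8}\gamma^3\epsilon^{-3}.$$

Finally, $e^{D/8}\gamma^3\lesssim(n\epsilon^2)^{7/8}\lesssim n\epsilon^2/R$. The right side is therefore $O(\mathsf A)$.

(c) Here $m=\kappa\epsilon^{-2}$ and $R\le2\log(e+\kappa)\lesssim B$. Apply part (a) and Theorem 1. ∎

## Appendix B. Proof of Lemma 4

### B.1 A periodic chain

For $a\in\mathbb C^N$ and $\xi\in\mathbb R^N$, define

$$S_a(\xi)=\frac1N\sum_{\nu=1}^N\operatorname{Re}\big(\overline{a_\nu}\,e^{\mathrm i\sqrt N\xi_\nu}\big).$$

This is real-linear in $a$, and

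$$|S_a|,\ \|\nabla S_a\|\le\|a\|/\sqrt N,\qquad\|\nabla^2S_a\|\le\max_\nu|a_\nu|.\tag{3}$$

Write $x=(x_1,\dots,x_T)$ with blocks $x_j\in\mathbb R^N$. Block $j$ has a *key* $v_j\in\{\pm1,\pm\mathrm i\}^N$ and a *scale* $r_j\ge1$, where $r_{j+1}\le2r_j$. With $v_j^2$ denoting the entrywise square, put

$$s_j=S_{v_j}(x_j/r_j),\qquad q_j=S_{v_j^2}(2x_j/r_j).$$

The identity $2\sin^2\phi=1-\cos2\phi$ and (3) give

$$\|\nabla s_j\|^2=\frac{1-q_j}{2r_j^2},\qquad\|\nabla q_j\|\le\frac2{r_j}.\tag{4}$$

Thus $q_j$ detects every point at which $s_j$ is nearly stationary.

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $\psi'\le2$. Let $\tau=2^{-11}$ and $\chi(s)=\operatorname{sign}(s)\,\psi(|s|/\tau-1)$. Define the smooth functions

$$P_j=4|\chi(s_j)|+4\psi(4q_j-1),\qquad G_j^{(c)}=\psi(P_j-c)\quad(c=0,1,2,3),$$

with $G_0^{(c)}\equiv1$. The chain is

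$$h=\sum_{j=1}^Tr_j\big[G_{j-1}^{(3)}s_j+\chi(s_j)\big].$$

**Claim 1.** If $P_T(x)<4$, then $\|\nabla h(x)\|\ge1/4$.

*Proof.* Let $j$ be the smallest index such that $P_l<4$ for all $l\ge j$. Then $G_{j-1}^{(3)}=1$. For every $l\ge j$ we have $|s_l|<2\tau$ and $q_l<1/2$.

Put $\zeta=r_{j+1}s_{j+1}$, or $\zeta=0$ if $j=T$. Then $|\zeta|\le4\tau r_j$. Regarding $G_j^{(3)}$ as a function of $(s_j,q_j)$, we have

$$\nabla_{x_j}h=\big[r_j+r_j\chi'(s_j)+\zeta\,\partial_sG_j^{(3)}\big]\nabla s_j+\zeta\,\partial_qG_j^{(3)}\,\nabla q_j.$$

Here $\chi'\ge0$, $|\partial_sG_j^{(3)}|\le8\chi'(s_j)$ and $|\partial_qG_j^{(3)}|\le64$. The bracket is therefore at least $r_j$. By (4), the first term has norm at least $1/2$, and the second has norm at most $512\tau=1/4$. ∎

### B.2 The instance

Universal constants $c_1\le1$, $C_1\ge1$ and $C_2\ge2$ will be chosen below. Set $\epsilon_0=c_1/32$ and $C_0=\max\{1,C_1\epsilon_0^2\}$. Define

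$$\epsilon_1=\frac\epsilon{\epsilon_0},\qquad\delta=\max\Big\{\epsilon_1,\min\big\{1,\sqrt{C_1/k}\big\}\Big\},\qquad\theta=\frac{\epsilon_1}\delta,\qquad\Lambda=\frac1{\delta\theta^2}.$$

Then $\delta,\theta\le1\le\Lambda$ and $1/\delta\asymp\min\{\sqrt k,1/\epsilon\}$.

**Scales and heavy sets.** Let $J$ be the set of blocks of scale $1$. Each $j\in J$ has a *heavy set* $A_j\subseteq[n']$ of size $k$.

- In part (a), take $T=\lfloor\Lambda\rfloor$ and all $r_j=1$. All the $A_j$ equal one uniformly random set $A$.
- In part (b), we have $\delta=\epsilon_1$, $\theta=1$ and $\Lambda=1/\epsilon_1$. Let $r$ be the least power of two with $r\ge C_2(1+\sqrt b+b/\gamma)$. The list of scales is $1$ followed by $\lfloor(\Lambda-1)/(2r)\rfloor$ copies of $(2,4,\dots,r,1)$. The sets $A_j$ are independent and uniform.

In both parts, $\sum_jr_j\le\Lambda$ and $1,T\in J$.

**Keys and rows.** Draw the keys independently and uniformly. For $j\in J$ and $i\in A_j$, draw a *row* $a_{ij}\in\mathbb C^N$ as follows. Independently, each entry copies the corresponding entry of $v_j$ with probability $\delta$, and is otherwise uniform on $\{\pm1,\pm\mathrm i\}$. The conditional mean of the row is $\delta v_j$. For $i\notin A_j$, put $a_{ij}=0$.

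**Cutoffs.** For $j\in J$, define

$$\omega_j=G_{j-1}^{(3)}\Big[1-\psi\Big(\sum_{l\ge j}G_l^{(0)}\Big)\Big],\qquad\pi_j=G_{j-1}^{(2)}\Big[1-\psi\Big(\sum_{l\in J,\ l>j}G_{l-1}^{(1)}\Big)\Big].$$

If $\omega_j\ne0$, then $G_{j-1}^{(0)}=1$, so every earlier $\omega_l$ vanishes. Hence at most one $\omega_j$ is nonzero at any point. The same argument, with $G_{j-1}^{(1)}=1$, applies to the $\pi_j$.

Moreover, $\omega_j\ne0$ forces $G_{j-1}^{(2)}=1$ and $P_l<1$ for all $l\ge j$. Therefore

$$\omega_j\ne0\quad\Longrightarrow\quad\pi_j=1\ \text{ and }\ \pi_l=0\text{ for }l\ne j.\tag{5}$$

**Samples.** Let $\mu=n'/(2n'-k)\in[1/2,1]$. For $i\in[n']$, put

$$f_i=\mu\delta h+\sum_{j\in J}\omega_j\,S_{a_{ij}-\mu\delta v_j}(x_j),\qquad\tilde f_i(x)=c_1\theta^2f_i(x/\theta).$$

In part (a), let $z_i=b\,\mathbf 1[i\in A]$. In part (b), let $z_i=b\sum_{j\in J}\mathbf 1[i\in A_j]\,\pi_j$. Each $i\in[n']$ gives a pair of samples

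$$\ell_{i,\pm}=\pm1,\qquad u_{i,\pm}(x)=z_i(x/\theta)+\log\big(1\pm\tilde f_i(x)\big)+1-B.$$

If $n$ is odd, replace one sample by two copies whose scores are lowered by $\log2$. This does not change $F$. Below, the index of a query means the index $i\in[n']$ of its pair.

### B.3 Verifying Assumption 1

We use two elementary facts.

*Cutoffs of sums.* Let $\Sigma=\sum_lG_l$, where the $G_l\ge0$ depend on distinct blocks and have Hessian norm at most $L$. Then $\|\nabla^2\Sigma\|\le L$. Since $\Sigma\ge0$, it follows that $\|\nabla\Sigma\|^2\le2L\Sigma$. The derivatives of $\psi(\Sigma)$ vanish where $\Sigma\ge1$. So $\psi(\Sigma)$ has gradient $O(\sqrt L)$ and Hessian $O(L)$, whatever the number of terms.

*Disjoint sums.* Suppose finitely many $C^2$ functions have pairwise disjoint nonzero sets. Then their sum obeys any common bound on their values, gradients or Hessians. This is clear away from the boundaries of the nonzero sets. Those boundaries are nowhere dense, so the bound extends by continuity.

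By (3), each of $s_j$, $\chi(s_j)$ and $G_j^{(c)}$ has gradient $O(1/r_j)$ and Hessian $O(1/r_j^2)$. Since $r_{j+1}\le2r_j$, each block of $\nabla h$ is $O(1)$. The Hessian of $h$ is block tridiagonal, with blocks of norm $O(1)$. Together with the two facts, this gives

$$|f_i|\le2\delta\Lambda+2,\qquad\|\nabla f_i\|\lesssim\delta\sqrt\Lambda+1,\qquad\|\nabla^2f_i\|\lesssim1.$$

Now $\theta^2\delta\Lambda=1$ and $\theta\delta\sqrt\Lambda=\sqrt\delta\le1$. For a small universal $c_1$, the value, gradient and Hessian of $\tilde f_i$ therefore have norm at most $1/5$. The corresponding bounds for $\log(1\pm\tilde f_i)$ are $1/4$, $1/4$ and $1/2$.

In part (a), $z_i$ is constant. In part (b), $\theta=1$ and the $\pi_j$ involve only blocks of scale $r$. The two facts give $\|\nabla z_i\|\lesssim b/r$ and $\|\nabla^2z_i\|\lesssim b/r^2$. For a large universal $C_2$, these are at most $\gamma/2$ and $1/2$.

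Finally, $0\le z_i\le b\le2B-\log4$. Every score therefore lies in

$$\big[-B+\tfrac34-\log2,\ \ B+\tfrac54-\log4\big]\subset[-B,B].$$

So every realization of the instance satisfies Assumption 1.

### B.4 The objective

Summing over each pair gives

$$F(\theta x)=c_1\theta^2\,\frac{\sum_ie^{z_i(x)}f_i(x)}{\sum_ie^{z_i(x)}}.$$

If all the $\omega_j$ vanish at $x$, then every $f_i(x)$ equals $\mu\delta h(x)$. If $\omega_j(x)\ne0$, then $z_i(x)=b\,\mathbf 1[i\in A_j]$, by definition in part (a) and by (5) in part (b). In that case $A_j$ carries exactly the fraction $\mu$ of the weight.

Put $e_j=k^{-1}\sum_{i\in A_j}a_{ij}-\delta v_j$. In both cases, and hence for every $x$,

$$F(\theta x)=c_1\theta^2\mu\Big[\delta h(x)+\sum_{j\in J}\omega_j(x)S_{e_j}(x_j)\Big].\tag{6}$$

The entries of $e_j$ are bounded and independent, with mean square $(1-\delta^2)/k\le\delta^2/C_1$. For large $N$, with probability at least $7/8$,

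$$\|e_j\|/\sqrt N\le2\delta/\sqrt{C_1}\quad\text{for all }j\in J.$$

On this event, (3) and the facts in B.3 show that the sum in (6) has gradient $O(\delta/\sqrt{C_1})$. Choose $C_1$ so that this is at most $\delta/8$. Claim 1 then gives

$$P_T(x)<4\quad\Longrightarrow\quad\|(\nabla F)(\theta x)\|\ge c_1\theta\delta/16=2\epsilon.\tag{7}$$

### B.5 Counting queries

Divide all query points and the output by $\theta$. Call $x$ *$j$-quiet* if $|s_l|<\tau$ and $|q_l|<\tau$ for all $l\ge j$. The $j$-quiet points form an open set, on which $P_l=\chi(s_l)=0$ for $l\ge j$.

For $j\in J$, the terms containing $v_j$ cancel on this set, and

$$f_i=f_i^{<j}+G_{j-1}^{(3)}S_{a_{ij}}(x_j),\qquad z_i=z_i^{<j}+b\,\mathbf 1[i\in A_j]\,G_{j-1}^{(2)}.\tag{8}$$

The second formula is for part (b). In part (a), $z_i$ remains constant. The functions $f_i^{<j}$ and $z_i^{<j}$ collect the terms with block index below $j$, with $G_l^{(c)}$ set to zero for $l\ge j$. They depend only on the data of blocks before $j$.

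**A simulated run.** Let $k_0=\lfloor\tau^2/(96\delta^2)\rfloor+1$. Since $\delta^{-2}\le k$, we have $k_0\le k$.

Consider an algorithm with budget $Q$. We simulate it in phases, indexed by the elements of $J$ in increasing order.

- In phase $j$, every query is answered using (8), whether or not its point is $j$-quiet.
- A *hit* is a query whose index lies in $A_j$ and has not yet been queried in this phase.
- A phase ends after $k_0$ hits or after $\lceil n'/2\rceil$ queries, whichever comes first.
- The simulation stops if the last phase ends.

As long as every point proposed in phase $j$ is $j$-quiet, the simulated and true runs agree.

**Claim 2.** For large $N$, the following has probability at least $7/8$: for every $j$, each query point or output proposed in phase $j$ is $j$-quiet.

*Proof.* Fix a block $l$. If $l\in J$, list its $k$ nonzero rows in the order in which they are hit, followed by the remaining ones in index order. Each index is chosen before its row is seen. So, given $v_l$, the listed rows are still independent and have their original law.

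Let $\mathcal H$ consist of:

- the algorithm's random seed and all the heavy sets;
- the keys and rows of the blocks before $l$;
- the first $k_0-1$ listed rows of block $l$, if $l\in J$.

By (8), $\mathcal H$ determines all points proposed in phases $j\le l$.

Given $\mathcal H$, the entries of $v_l$ are independent. The posterior law of entry $\nu$ depends only on entry $\nu$ of the observed rows. Let $d_\nu$ be its $L^1$ distance from the uniform law. The $d_\nu$ are independent and identically distributed in $[0,2]$.

Given the key, one row entry has $\chi^2$-divergence $3\delta^2$ from the uniform law. Its Kullback–Leibler divergence is no larger. So the mutual information between one key entry and its observations is at most $3\delta^2(k_0-1)$. The inequalities of Pinsker and Jensen give

$$\mathbb E\,d_\nu\le\sqrt{6\delta^2(k_0-1)}\le\tau/4.$$

By Chebyshev's inequality, $N^{-1}\sum_\nu d_\nu\le\tau/2$ except with probability $O(1/N)$.

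A uniform fourth root of unity $v$ satisfies $\mathbb Ev=\mathbb Ev^2=0$. So at any point determined by $\mathcal H$, the conditional means of $s_l$ and $q_l$ have absolute value at most $N^{-1}\sum_\nu d_\nu$. Their conditional variances are at most $1/N$. Thus $\max\{|s_l|,|q_l|\}\ge\tau$ has probability $O(1/N)$.

A union bound over the $T$ blocks and the at most $Q+1$ points completes the proof. ∎

**Claim 3.** For the algorithms covered by Lemma 4, the expected number of hits is at most $2Qk/n'$.

*Proof.* In part (a), the indices of an oblivious algorithm are independent of $A$. Each lies in $A$ with probability $k/n'$. If $k=n'$, the claim holds trivially for every algorithm.

In part (b), the simulated replies reveal nothing about $A_j$ before phase $j$. During that phase, all they reveal about it is which queried indices belong to it. Fewer than $n'/2$ indices have been tried before any query of the phase. So a new index lies in $A_j$ with conditional probability at most $2k/n'$. ∎

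**Conclusion.** By Claim 3 and $k_0\le k$, the expected number of completed phases is at most

$$\frac{2Qk}{n'k_0}+\frac{2Q}{n'}\le\frac{4Qk}{n'k_0}.$$

Suppose $Q\le|J|\,n'k_0/(32k)$. By Markov's inequality, the last phase ends with probability at most $1/8$.

Combine this with Claim 2 and the event in B.4. With probability at least $5/8$, the true run equals the simulated run, its output has $P_T=0$, and (7) holds. Averaging over the instance and the seed,

$$\mathbb E\|\nabla F(\hat x)\|^2\ge\tfrac58(2\epsilon)^2>\epsilon^2.$$

So the algorithm fails on some fixed instance. Every successful algorithm therefore has

$$Q\gtrsim\frac{n\,|J|}{k\,\delta^2}.$$

In part (a), $|J|=\lfloor\Lambda\rfloor\asymp\delta/\epsilon^2$ and $1/\delta\asymp\min\{\sqrt k,1/\epsilon\}$. In part (b), $\delta\asymp\epsilon$ and $|J|\gtrsim1+1/(\epsilon r)$. Substitution gives both bounds. ∎

## Appendix C. Proofs of Lemmas 1–3

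**Proof of Lemma 1.** Let $a_i=\nabla u_i-\sum_j\lambda_j\nabla u_j$. Then $\nabla\lambda_i=\lambda_ia_i$ and $\sum_i\lambda_i\|a_i\|^2\le\gamma^2$. Differentiation gives

$$\nabla F=\sum_i\lambda_i\big[\nabla\ell_i+(\ell_i-F)a_i\big],$$

$$\nabla^2F=\sum_i\lambda_i\big[\nabla^2\ell_i+\nabla\ell_ia_i^\top+a_i\nabla\ell_i^\top+(\ell_i-F)(a_ia_i^\top+\nabla^2u_i)\big].$$

Since $|F|\le1$, these have norm at most $1+2\gamma\le3\gamma$ and $3+2\gamma+2\gamma^2\le7\gamma^2$. By the quotient rule, $\Psi(V(x))=\nabla F(x)$.

Put $\varrho=\|Y-V(x)\|/(\gamma Z(x))$. If $\varrho\ge1/2$, the error is at most $6\gamma\le12\gamma\varrho$.

Suppose $\varrho<1/2$. Divide $Y$ and $V(x)$ by $\gamma Z(x)$, which does not change their images under $\Psi$. On the segment between the rescaled vectors, the first entry is at least $1/2$ and all four entries have norm at most $5/2$. The map $Y\mapsto Y_4/Y_1-Y_2Y_3/Y_1^2$ is $C$-Lipschitz there. Projection is nonexpansive, so the error is at most $C\gamma\varrho$. ∎

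**Proof of Lemma 2.** Condition on the history up to the choice of $y$ and $p$. Since $\sigma M\le1/\gamma$, the stage stays in the ball $\mathcal B$ of radius $1/\gamma$ about $y$. On $\mathcal B$ we have $w_i/w_i(y)\in[1/e,e]$.

*Residuals.* For $\phi\in\{1,\ell_i\}$,

$$\nabla(w_i\phi)=w_i\big[\nabla\phi+\phi\nabla u_i\big],$$

$$\nabla^2(w_i\phi)=w_i\big[\nabla^2\phi+\phi\nabla^2u_i+\nabla\phi\nabla u_i^\top+\nabla u_i\nabla\phi^\top+\phi\nabla u_i\nabla u_i^\top\big].$$

The two brackets are $O(\gamma)$ and $O(\gamma^2)$. So $\|V_i(y)\|\lesssim\gamma w_i(y)$, and $V_i$ is $C\gamma^2w_i(y)$-Lipschitz on $\mathcal B$.

Now replace $\phi$ and $u_i$ by their affine models at $y$. On $\mathcal B$, this changes their values by at most $\gamma^{-2}/2$, their gradients by at most $\gamma^{-1}$, and their Hessians by at most $1$. Consequently:

- $w_i$ changes by $O(\gamma^{-2}w_i(y))$;
- the first bracket changes by $O(\gamma^{-1})$;
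- the second bracket changes by $O(1)$.

So in full-pass mode, $\Delta_i$ is $Cw_i(y)$-Lipschitz on $\mathcal B$, and $\Delta_i(y)=0$. In both modes, the choice of $\sigma$ gives

$$\|\Delta_i(x)-\Delta_i(x')\|\lesssim\epsilon\,w_i(y)\qquad\text{for }x,x'\in\mathcal B\text{ with }\|x-x'\|\le\sigma.\tag{9}$$

*Variance.* If vectors $X_i$ satisfy $\|X_i\|\le L\,w_i(y)$, then (2) gives

$$\mathbb E\|X_I/p_I\|^2\le L^2Z(y)^2\sum_i\frac{\lambda_i(y)^2}{p_i}\le\rho L^2Z(y)^2.\tag{10}$$

At the starts of successive rounds, the errors $W-\sum_i\Delta_i(x)$ form a martingale. By (10), the initial error has second moment $O(\epsilon^2Z(y)^2)$ in sampled mode. It is zero in full-pass mode.

By (9) and (10), each of the at most $M$ increments has second moment $O(\epsilon^2Z(y)^2/M)$. Within a round, $\sum_i\Delta_i(x)$ moves by $O(\epsilon Z(y))$, again by (9). Hence at every step,

$$\mathbb E\Big\|W+\sum_i\hat V_i(x)-V(x)\Big\|^2\lesssim\epsilon^2Z(y)^2.$$

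Since $Z(x)\ge Z(y)/e$, Lemma 1 completes the proof. ∎

**Proof of Lemma 3.** Let $\eta=\sigma/t\le\epsilon/\gamma^2$. The number of stages ensures $1/\epsilon\le K\eta\le2/\epsilon$, which bounds the path length.

Write $x^j$ and $g^j$ for the iterates and estimates, and put $E_j=\|g^j-\nabla F(x^j)\|$. By Lemma 1,

$$F(x^{j+1})\le F(x^j)-\eta\|g^j\|+\eta E_j+\tfrac72\gamma^2\eta^2.$$

Summing and using $|F|\le1$, we obtain on every run

$$\bar g:=\frac1K\sum_j\|g^j\|\le\tfrac{11}2\epsilon+\frac1K\sum_jE_j.$$

Lemma 2 and Jensen's inequality give $\mathbb E\,\bar g^2\lesssim\epsilon^2$.

For each retained iterate, at least $K/2$ of the estimates have norm at least as large as its own. Its estimate therefore has norm at most $2\bar g$. Hence

$$\mathbb E\|\nabla F(\hat x)\|^2\le8\,\mathbb E\,\bar g^2+\frac4K\sum_j\mathbb E\,E_j^2\lesssim\epsilon^2.$$

In sampled mode there are $O(\gamma/\epsilon)$ stages, and each uses $O(\rho\gamma^2/\epsilon^2)$ queries.

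In full-pass mode, a stage uses $n+2M\lceil\rho M\rceil\le5n$ queries. Since $\sigma M\ge\frac12\min\{\epsilon\sqrt{n/\rho},1/\gamma\}$, there are $O(\sqrt{\rho/n}\,\epsilon^{-2}+\gamma/\epsilon)$ stages. Multiplying gives the stated costs. ∎
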